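# Multiplicative frontier estimation via moment matching: minimax rates, and asymptotic normality at the optimal rate for regular efficiency tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the frontier model of Martins-Filho and Yao (2007), in which efficiency has constant conditional mean and variance. Their central limit theorem holds only at rates slower than $(n/\ln n)^{2/5}$, and they asked for the minimax rates of the model. We consider $D$ inputs with a density bounded above and below on a cube, a frontier of known Hölder smoothness $\beta$, and an efficiency that is within $u$ of one with probability at least $cu^a$. With $s=\beta/(2\beta+D)$, the pointwise minimax rate is $(\ln n/n)^s+n^{-1/a}$ for every $a>0$. Suppose further that $a<2+D/\beta$, that the efficiency tail satisfies a doubling condition, and that nearly efficient units do not concentrate in a small input region. A new estimator then locates the frontier with an error of the optimal order $n^{-s}(\ln n)^{s-2}$. Under local regularity conditions, the resulting frontier estimator is asymptotically normal at the optimal rate $n^s$, as if the location were known. The asymptotic variance of its local linear version never exceeds that of the original estimator.

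*JEL classification:* C14

*Keywords:* Nonparametric frontier; Minimax rate; Moment matching; Local polynomial estimation

## 1. Introduction

A production frontier gives the largest output $\rho(x)$ obtainable from inputs $x\in\Re_+^D$. A unit that produces $y$ from $x$ has efficiency $y/\rho(x)$. The statistical problem is to recover both from a random sample $\{(Y_t,X_t)\}_{t=1}^n$. Martins-Filho and Yao (2007), henceforth MY, proposed the model $Y_t=\rho(X_t)R_t$, where the unobserved $R_t\in[0,1]$ has constant conditional mean and variance but may otherwise depend on $X_t$. Regression identifies the shape of $\rho$. Only a scale factor, the location of the frontier, must be learned from extreme observations.

The main result of MY is their Theorem 2, proved for $D=1$ and a twice differentiable frontier. It uses a bandwidth $h_n$ for the shape and a bandwidth $g_n$ for the location. Besides regularity conditions, it requires $1-\max_tR_t=O_p(g_n^2)$, $ng_n^5/\ln n\to\infty$, $nh_n^5\to0$ and $nh_ng_n^4=O(1)$. Its conclusion is

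$$\sqrt{nh_n}\,\big(\hat\rho_{MY}(x)-\rho(x)-B_{2n}\big)\xrightarrow{d}N\Big(0,\ \frac{\mu_4(x)-1}{4}\,\frac{\rho^2(x)}{g_X(x)}\int K^2\Big).\tag{1}$$

Here $B_{2n}=O_p(g_n^2)$ is random, $\mu_4$ is the conditional kurtosis of $R_t$, $g_X$ is the input density and $K$ is the kernel. The conditions force $\sqrt{nh_n}=o((n/\ln n)^{2/5})$. The loss arises because the location is estimated by the largest residual, which inherits the uniform error of the regression fit. MY left the minimax rates of the model as an open problem.

Later work has mainly concerned the shape. Martins-Filho et al. (2013) obtain asymptotic normality with a local exponential smoother. Wang et al. (2020) and Fang et al. (2022) obtain uniform consistency for additive frontiers, using mean and quantile splines respectively. We know of no minimax result for the MY model and no normal limit at the optimal rate. Boundary regression (Hall and Van Keilegom, 2009; Jirak et al., 2014; Drees et al., 2019) is faster than mean regression when the boundary is sharp. However, it needs nearly efficient units close to the point of estimation, which the MY model does not guarantee.

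We obtain three results for inputs on a cube and a frontier of known smoothness $\beta$. Write $s=\beta/(2\beta+D)$.

1. Under the tail condition of MY, in the form $P(R_t\ge1-u)\ge cu^a$, the minimax rate is $(\ln n/n)^s+n^{-1/a}$. The logarithm is unavoidable even at a single point.
2. If $a<2+D/\beta$ and the tail is regular in the sense of Assumption A4, the location can be estimated faster than the shape, and we find its exact minimax rate. This gives a central limit theorem at the optimal rate $n^s$, which is $n^{2/5}$ in the setting of MY, with no location bias. All simulation designs in MY satisfy these conditions.
3. With or without A4, the factor $(\mu_4(x)-1)/4$ in (1) is replaced by one that is never larger, provided the conditional skewness is also continuous at $x$.

Several of our tools are borrowed. Estimating polynomials of a regression function, and proving lower bounds with priors whose moments agree, are ideas of Lepski et al. (1999). They were developed by Cai and Low (2011), Wu and Yang (2019) and Han et al. (2020). We fit a measure to estimated moments as in Wu and Yang (2020). We truncate products of multilevel expansions as in Smolyak (1963); Robins et al. (2008) use a related truncation. Lemma 4 is a noisy-moment version of a known property of orthogonal polynomials for doubling measures (Mastroianni and Totik, 2010). The variance reduction is an optimal weighting of conditional moments (Chamberlain, 1987). Endpoint estimation under Gaussian noise is studied by Goldenshluger and Tsybakov (2004) and Brunel et al. (2021). Ben-Moshe and Genesove (2026) use the moment problem to bound mean inefficiency.

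Section 2 presents the model and the estimator. Section 3 states the assumptions and results. Section 4 compares asymptotic variances, and Section 5 concludes. The proofs are in the Appendix.

## 2. The frontier model and the estimator

The inputs take values in $G=[1,2]^D$; other compact rectangles are handled by rescaling. The model is

$$Y_t=\rho(X_t)R_t,\qquad R_t\in[0,1],\qquad E(R_t|X_t)=\mu,\qquad V(R_t|X_t)=\sigma_R^2>0.\tag{2}$$

Put $m(x)=E(Y_t|X_t=x)=\mu\rho(x)$. Thus $m$ is the shape, and the mean efficiency $\mu$ fixes the location. Let $b=\mu/\sigma_R$, $\varepsilon_t=(R_t-\mu)/\sigma_R$ and $\mu_j(x)=E(\varepsilon_t^j|X_t=x)$. With $\tau=1+b^{-2}$ we have $E(Y_t^2|X_t)=\tau m^2(X_t)$. Define

$$p=\lceil\beta\rceil-1,\qquad r_n=(\ln n/n)^s,\qquad \delta_n=1/\lceil r_n^{-1/\beta}\rceil .$$

When $1/\delta$ is an integer, partition $G$ into cubic cells of side $\delta$. For an index set $I$, let $\hat m_{I,\delta}$ be the least squares fit to $\{(Y_t,X_t)\}_{t\in I}$ of a separate polynomial of degree $p$ in each cell. Let $I_0=\{1,\dots,n_0\}$ with $n_0=\lfloor n/2\rfloor$, and let $I_0^c$ be its complement. Quantities left undefined by a singular matrix or a zero denominator may be set arbitrarily.

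The estimator has three stages. It uses a number $\kappa$ and an integer $k$, both between $1$ and $\ln n$.

**First stage: selecting nearly efficient units.** Let $\tilde m=\hat m_{I_0,\delta_n}$ and $\lambda=\kappa r_n$. Using only units with $Y_t>0$, set

$$\tilde\mu=\min_{t\in I_0}\frac{\tilde m(X_t)}{Y_t},\qquad S=\Big\{t\in I_0:\frac{\tilde m(X_t)}{Y_t}\le\tilde\mu+\frac\lambda2\Big\}.$$

The statistic $\tilde\mu$ is the analogue of the location estimator of MY. To correct it, consider the unobserved quantities

$$W_t=\frac{m(X_t)/Y_t-\tilde\mu}{\lambda}=\frac{\mu/R_t-\tilde\mu}{\lambda},\qquad w_0=\frac{\mu-\tilde\mu}{\lambda}.$$

Always $W_t\ge w_0$, with near equality for nearly efficient units. Let $\Lambda$ be the empirical distribution of $\{W_t\}_{t\in S}$, and let $M_d$ be its $d$th moment.

**Second stage: matching moments.** Take disjoint blocks $I_1,\dots,I_k\subset I_0^c$ of size $n_1=\lfloor n/(2k)\rfloor$. Let $J=Ak$, where $A$ is the least integer with $2^{-\beta A/2}\le(1-2^{-\beta/2})/16$. Write $\hat m_{ij}=\hat m_{I_i,2^{-j}\delta_n}$. For $t\in S$ put

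$$\xi_{i0}(t)=\frac{\hat m_{i0}(X_t)-\tilde\mu Y_t}{\lambda Y_t},\qquad \xi_{ij}(t)=\frac{\hat m_{ij}(X_t)-\hat m_{i,j-1}(X_t)}{\lambda Y_t}\quad(1\le j\le J).$$

For each block $i$, the sum $\sum_j\xi_{ij}(t)$ is nearly unbiased for $W_t$. We multiply these sums across blocks and drop the terms that are too noisy:

$$H_d(t)=\sum_{\substack{j_1,\dots,j_d\ge0\\ j_1+\dots+j_d\le J}}\ \prod_{i=1}^d\xi_{ij_i}(t),\qquad \hat M_d=\frac1{|S|}\sum_{t\in S}H_d(t),\qquad 1\le d\le k.$$

Let $\hat w$ be the largest $w\in[-1,1]$ such that some probability measure on $[w,1]$ has $d$th moment within $8^{-k}$ of $\hat M_d$ for every $d\le k$. If any such $w$ exists, there is a largest one by weak compactness. Otherwise set $\hat w=0$. The location estimator is

$$\hat\mu=\tilde\mu+\lambda\hat w.$$

**Third stage: estimating the shape.** Let $\check m_t=\hat m_{I_0^c,\delta_n}(X_t)$ for $t\in I_0$, and $\check m_t=\tilde m(X_t)$ otherwise. Let $m^\dagger=\hat m_{I_0^c,\delta'}$ with $\delta'=1/\lceil n^{1/(\beta+D)}\rceil$. With $K_t=K((X_t-x)/h_n)$, define

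$$\hat\tau=\frac{\sum_{t\in I_0}Y_t^2}{\sum_{t\in I_0}Y_tm^\dagger(X_t)},\qquad \hat Z_t=Y_t-\frac{Y_t^2}{2\hat\tau\check m_t}-\frac{\check m_t}{2},\qquad \hat c=\frac{\sum_tK_t(Y_t-\check m_t)\hat Z_t}{\sum_tK_t\hat Z_t^2}.$$

By (2), the population version of $\hat Z_t$ has conditional mean zero, so it can serve as a control variate. Let $\omega_1,\dots,\omega_n$ be the weights of the local polynomial estimator at $x$ with degree $p'\ge p$, kernel $K$ and bandwidth $h_n$. The frontier estimator is

$$\hat\rho(x)=\frac1{\hat\mu}\sum_{t=1}^n\omega_t\,(Y_t-\hat c\hat Z_t).\tag{3}$$

## 3. Asymptotic properties of the estimators

### 3.1. Asymptotic normality

Fix a constant $B\ge2$, and let $\bar F(u)=P(R_t\ge1-u)$.

**Assumption A1.** The pairs $(X_t,R_t)$ are iid, and $X_t$ has a density on $G$ with $1/B\le g_X\le B$.

**Assumption A2.** Model (2) holds with $\mu\ge1/B$ and $\rho\ge1/B$. The partial derivatives of $\rho$ of orders $0,\dots,p$ are bounded by $B$. Those of order $p$ are Hölder continuous with exponent $\beta-p$ and constant $B$.

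**Assumption A3.** For some $a>0$, $\bar F(u)\ge u^a/B$ for all $0<u\le1$.

**Assumption A4.** (1) $\bar F(2u)\le B\bar F(u)$ for all $u>0$. (2) For some $0<\gamma<D/\beta$, all $0<u\le1$ and all cubes $Q$ of side at most $u^{1/\beta}$,
$$P(X_t\in Q\mid R_t\ge1-u)\le Bu^\gamma.$$

**Assumption A5.** The point $x$ is interior to $G$. The functions $g_X,\mu_3,\mu_4$ are continuous at $x$, and $\mu_4(x)-1-\mu_3^2(x)>0$. The kernel $K$ is a bounded symmetric density with bounded support.

For fixed $(\beta,D,B,a,\gamma)$, let $\mathcal P_1$ be the class of distributions satisfying A1–A3, and $\mathcal P_2$ the class satisfying A1–A4. Generic positive constants $c,C$ depend only on these five numbers.

With $\beta=2$, A1 and A2 follow from the assumptions of MY when all inputs lie in $G$, as they do in the proof of their Theorem 2. A3 is the uniform version of their condition on $\max_tR_t$, with rate $n^{-1/a}$. The inequality in A5 excludes only two-point conditional distributions.

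A4 is not assumed by MY. The following cases are covered, after enlarging $B$ if necessary.

- A4(1) holds if $\bar F$ is regularly varying at zero.
- A4(2) holds if $P(R_t\ge1-u|X_t)\le C\bar F(u)$, in particular under independence.
- If $a<D/\beta$, A4(2) with $\gamma=D/\beta-a$ follows from A1 and A3.
- A3 with $a=1$ and A4 both hold if, near $R_t=1$, the joint density of $(X_t,R_t)$ is bounded and the marginal density of $R_t$ is bounded away from zero.

None of the assumptions requires efficient units near $x$. The first lemma collects standard facts about the cellwise fits. We write $\mathbf X=(X_1,\dots,X_n)$.

**Lemma 1.** *Assume A1 and A2. Let $|I|=n'$ with $n'\delta^D\ge(\ln n)^2$, and let $n$ be large. There is an event determined by $\mathbf X$, of probability at least $1-n^{-2}$, on which each cell contains at most $Cn'\delta^D$ inputs indexed by $I$ and, for all $x\in G$,*
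$$|E(\hat m_{I,\delta}(x)|\mathbf X)-m(x)|\le C\delta^\beta,\qquad V(\hat m_{I,\delta}(x)|\mathbf X)\le C/(n'\delta^D).$$
*With probability at least $1-2n^{-2}$, $\sup_G|\hat m_{I,\delta}-m|\le C\delta^\beta+C(\ln n/(n'\delta^D))^{1/2}$.*

The next two lemmas need the tuning conditions

$$\kappa_0\le\kappa\le\ln n,\qquad k\to\infty,\qquad k\le c_0\ln n,\tag{4}$$

where $\kappa_0\ge2$ is large enough and $c_0\le1$ is small enough, depending only on $(\beta,D,B,a,\gamma)$. Put $\alpha=\log_2B$ and $\gamma_0=\min(s\gamma,1-as)$. Note that $a<2+D/\beta$ is equivalent to $as<1$. For a cell $Q$ of side $\delta_n$, let $S_Q=\{t\in S:X_t\in Q\}$.

**Lemma 2.** *Let $a<2+D/\beta$ and assume (4). With probability tending to one, uniformly over $\mathcal P_2$:*

*(a) $|w_0|\le1/8$, and every $t\in S$ has $w_0\le W_t\le5/8$ and $Y_t\ge1/(2B)$;*

*(b) $\Lambda[w_0,w_0+z']\le C(z'/z)^\alpha\Lambda[w_0,w_0+z]$ whenever $k^{-2}\le z\le z'$;*

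*(c) $\sum_Q|S_Q|^2\le n^{-\gamma_0/2}|S|^2$.*

**Lemma 3.** *Under the conditions of Lemma 2, $\max_{d\le k}|\hat M_d-M_d|\le8^{-k}$ with probability tending to one, uniformly over $\mathcal P_2$.*

Lemma 4, in the Appendix, shows that moments this accurate determine $w_0$ to within $Ck^{-2}$. This leads to the following result.

**Theorem 1.** *(a) Assume A1, A2 and $1-\max_{t\le n}R_t=O_p(L_n)$ for some $L_n\to0$. Then $\hat\mu-\mu=O_p(\kappa r_n+L_n)$. This holds uniformly over $\mathcal P_1$ with $L_n=n^{-1/a}$.*

*(b) If $a<2+D/\beta$ and (4) holds, then*
$$\inf_{\mathcal P_2}P\big(0\le\hat\mu-\mu\le C\kappa r_n/k^2\big)\to1.$$

The choice $\kappa=\kappa_0$, $k=\lfloor c_0\ln n\rfloor$ gives an error of order $r_n/(\ln n)^2$ in part (b). The choice $\kappa=\ln\ln n$, $k=\lfloor\sqrt{\ln n}\rfloor$ needs no knowledge of $B$, $a$ or $\gamma$, and still gives $o_p(n^{-s})$. Both are allowed in part (b) of the next theorem.

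Let $\Delta_n(x)=\sum_t\omega_t\rho(X_t)-\rho(x)$ be the usual smoothing bias. Let $\psi(u)$ be the vector of monomials of degree at most $p'$, starting with $1$. The equivalent kernel is $K^*(u)=e_1'(\int\psi\psi'K)^{-1}\psi(u)K(u)$, where $e_1$ is the first unit vector. It equals $K$ in the local linear case. Finally, let

$$\Omega(x)=\frac{\mu_4(x)-1-\mu_3^2(x)}{b^2(\mu_4(x)-1)-4b\mu_3(x)+4}.\tag{5}$$

**Theorem 2.** *Assume A1, A2, A5, $nh_n^D\to\infty$ and $nh_n^{2\beta+D}=O(1)$.*

*(a) If $1-\max_{t\le n}R_t=O_p(L_n)$ with $L_n\to0$, then for some $\Delta_n'=O_p(\kappa r_n+L_n)$,*
$$\sqrt{nh_n^D}\,\big(\hat\rho(x)-\rho(x)-\Delta_n(x)-\Delta_n'\big)\xrightarrow{d}N\Big(0,\ \Omega(x)\frac{\rho^2(x)}{g_X(x)}\int (K^*)^2\Big).\tag{6}$$

*(b) Suppose that A3 and A4 hold with $a<2+D/\beta$, that (4) holds, and that $\kappa(\ln n)^s/k^2\to0$. Then (6) holds with $\Delta_n'=0$. This includes $h_n\asymp n^{-1/(2\beta+D)}$, for which the normalization is of order $n^s$.*

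*(c) $\Omega(x)\le(\mu_4(x)-1)/4$, with equality only if $b(\mu_4(x)-1)=2\mu_3(x)$. Also $\Delta_n(x)=O_p(h_n^\beta)$. If $\beta=2$ and $\rho$ is twice continuously differentiable, with Hessian $\rho^{(2)}$, then*
$$\Delta_n(x)=\frac{h_n^2}2\int u'\rho^{(2)}(x)u\,K(u)\,du+o_p(h_n^2)\ \ \text{if }p'=1,\qquad \Delta_n(x)=o_p(h_n^2)\ \ \text{if }p'\ge2.$$

To compare with (1), take $D=1$, $\beta=2$, $p'=1$ and $\kappa$ fixed. Under the bandwidth conditions of MY, part (a) gives a limit of the form (1) with $\Omega(x)$ in place of $(\mu_4(x)-1)/4$. Under A3 and A4 with $a<5/2$, part (b) removes both the location term and the requirement $nh_n^5\to0$. With $p'=2$ and a twice continuously differentiable frontier, $n^{2/5}(\hat\rho(x)-\rho(x))$ then has a centered normal limit when $h_n$ is a constant multiple of $n^{-1/5}$.

### 3.2. Minimax rates

Call $\ell_n$ a *lower bound* for a parameter $T$ on a class $\mathcal P$ if, for some $c>0$,
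$$\liminf_{n\to\infty}\ \inf_{\hat T}\ \sup_{\mathcal P}P(|\hat T-T|\ge c\ell_n)>0,$$
where the infimum is over all estimators. Call it the *minimax rate* if, in addition, some estimator has error $O_p(\ell_n)$ uniformly over $\mathcal P$.

**Theorem 3.** *Fix $\beta,D,a,\gamma$ and $x\in G$, and let $B$ be large enough in terms of $(\beta,D,a,\gamma)$.*

*(a) On $\mathcal P_1$, the minimax rate for both $\mu$ and $\rho(x)$ is $r_n+n^{-1/a}$. It is unchanged if A4(2) is imposed.*

*(b) If $a<2+D/\beta$, the minimax rates on $\mathcal P_2$ are $r_n/(\ln n)^2$ for $\mu$ and $n^{-s}$ for $\rho(x)$.*

*(c) If $a\ge2+D/\beta$, then $n^{-s}$ is a lower bound for $\mu$ on $\mathcal P_2$. If $a>D/\beta$, it is a lower bound for $\mu$ on the class defined by A1–A3 and A4(1).*

Part (a) answers the question of MY. Part (b) shows that the rates in Theorems 1(b) and 2(b) are optimal. Parts (a) and (c) show that none of the three conditions A4(1), A4(2) and $a<2+D/\beta$ can in general be deleted if the location error is to be uniformly $o_p(n^{-s})$.

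## 4. Comparison in the Monte Carlo designs of Martins-Filho and Yao

In the simulations of MY, $R_t$ is independent of $X_t$ and has distribution function $r^{\mu/(1-\mu)}$ on $[0,1]$. Hence A3 and A4 hold with $a=1$. Table 1 gives the variance factors in (1) and (6). The entries are computed from the moments of $R_t$, not by simulation.

*Table 1. Asymptotic variance factors for a common kernel and bandwidth*

| $\mu$ | 0.25 | 0.4 | 0.5 | 0.6 | 0.75 |
|---|---|---|---|---|---|
| $(\mu_4-1)/4$ | 0.477 | 0.218 | 0.200 | 0.263 | 0.524 |
| $\Omega$ | 0.450 | 0.205 | 0.125 | 0.074 | 0.028 |
| Ratio | 1.06 | 1.06 | 1.60 | 3.55 | 18.86 |

The gain is largest at $\mu=0.75$, where the estimator of MY compared least favorably with the free disposal hull estimator. The smoothing biases of $\hat\rho_{MY}$ and $\hat\rho$ differ, but both are negligible for the bandwidths allowed in (1).

## 5. Conclusion

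With only a polynomial lower bound on the efficiency tail, locating the frontier costs at least a logarithmic factor, and Theorem 3 gives the exact rate. Under A4 and $a<2+D/\beta$, it costs nothing to first order, and the frontier estimator is asymptotically normal at the optimal rate.

The results are asymptotic and treat $\beta$ as known. The constants of the second stage were chosen for the proofs, and we make no claim about finite sample performance. Also, (3) is not constrained to envelop the data. Data-driven tuning and adaptation to $\beta$ are left for future work.

## Appendix

Throughout, $n$ is large. We often use $\delta_n^\beta\le r_n\le(2\delta_n)^\beta$ and $nr_n^{D/\beta}=r_n^{-2}\ln n$.

**Proof of Lemma 1.** For a cell $Q$, let $\psi_Q$ be the vector of monomials of degree at most $p$ in coordinates that map $Q$ onto the unit cube. With sums over the $t\in I$ having $X_t\in Q$, put $\Gamma_Q=(n'\delta^D)^{-1}\sum\psi_Q(X_t)\psi_Q(X_t)'$.

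By A1, the eigenvalues of $E\Gamma_Q$ lie in some interval $[c,C]$. Each entry of $\Gamma_Q$ is a sum of independent terms bounded by $(n'\delta^D)^{-1}$, with total variance at most $B(n'\delta^D)^{-1}$. There are at most $n$ cells. By Bernstein's inequality, all eigenvalues of all $\Gamma_Q$ lie in $[c/2,2C]$ with probability at least $1-n^{-2}$.

On this event, the entry for the constant monomial gives the bound on the cell counts. For $x\in Q$,
$$\hat m_{I,\delta}(x)=\psi_Q(x)'\Gamma_Q^{-1}(n'\delta^D)^{-1}\sum\psi_Q(X_t)Y_t .$$
This combines at most $Cn'\delta^D$ bounded responses, with weights bounded by $C/(n'\delta^D)$, which gives the variance bound. The weights reproduce polynomials of degree $p$, so Taylor's theorem gives the bias bound. For the uniform bound, apply Hoeffding's inequality given $\mathbf X$ to each coordinate of $\sum\psi_Q(X_t)(Y_t-m(X_t))$, and take a union bound over cells. □

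**Proof of Lemma 2.** (a) By Lemma 1 and A3, with probability tending to one,
$$\sup_G|\tilde m/m-1|\le Cr_n\quad\text{and}\quad\max_{t\in I_0}R_t\ge1-r_n.$$
Indeed, the second event fails with probability at most $\exp(-n_0r_n^a/B)$, and $as<1$.

Since $m(X_t)/Y_t=\mu/R_t$, it follows that $|\tilde\mu-\mu|\le C_1r_n$. Also $|\tilde m(X_t)/Y_t-m(X_t)/Y_t|\le C_1r_n$ whenever either ratio is at most $2$. Take $\kappa_0\ge8C_1$, so that both errors are at most $\lambda/8$. Then $|w_0|\le1/8$, and $W_t\le5/8$ on $S$. With $z_t=W_t-w_0=\mu(1/R_t-1)/\lambda$ we also get

$$\{t\in I_0:z_t\le1/4\}\subset S\subset\{t\in I_0:z_t\le1\}.\tag{7}$$

In particular $R_t\ge1/2$ on $S$, so $Y_t\ge1/(2B)$ there.

(b) The event $z_t\le z$ is the event $R_t\ge1-u(z)$, where $u(z)=\lambda z/(\mu+\lambda z)$. Hence $N(z)=\#\{t\in I_0:z_t\le z\}$ is binomial with success probability $\pi(z)=\bar F(u(z))$. For $z\le z'\le1$ we have $u(z')/u(z)\le z'/z$ and $r_nz\le u(z)\le B\lambda z$. So A4(1) and A3 give

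$$\pi(z')\le B(z'/z)^\alpha\pi(z),\qquad n_0\pi(z)\ge cn^{1-as}z^a.\tag{8}$$

Apply Chebyshev's inequality at the $O(\ln k)$ points $z=2^{-i}\in[k^{-2}/2,1]$. With probability tending to one, $N(z)/(n_0\pi(z))\in[1/2,2]$ at all of them. By monotonicity and (8), $N(z)\asymp n_0\pi(z)$ on all of $[k^{-2},1]$. By (7),
$$N(\min(z,1/4))\le|S|\,\Lambda[w_0,w_0+z]\le N(z).$$
Hence $|S|\,\Lambda[w_0,w_0+z]\asymp n_0\pi(z)$ on $[k^{-2},1]$. Part (b) follows from (8) and $\Lambda[w_0,w_0+1]=1$.

(c) Let $N_Q=\#\{t\in I_0:z_t\le1,\ X_t\in Q\}$, so that $|S_Q|\le N_Q$ by (7). Since $\delta_n^\beta\le u(1)$, A4(2) applies and gives
$$E\sum_QN_Q^2\le n_0\pi(1)+B\,u(1)^\gamma(n_0\pi(1))^2\le(n_0\pi(1))^2\,n^{-\gamma_0}(\ln n)^C.$$
We showed above that $|S|\ge cn_0\pi(1)$ with probability tending to one. Markov's inequality completes the proof. □

**Proof of Lemma 3.** Let $\mathcal F$ be generated by $\mathbf X$ and $\{Y_t\}_{t\in I_0}$. Because $k\le\ln n$, we have $n_1\delta_n^D\ge cr_n^{-2}$. For small $c_0$ we also have $2^{JD}\le n^s$. So Lemma 1 applies to all $k(J+1)$ fits $\hat m_{ij}$. We work on the intersection of their design events with the event of Lemma 2. This intersection belongs to $\mathcal F$, and its probability tends to one uniformly.

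Fix $t\in S$, drop it from the notation, and put $\bar\xi_{ij}=E(\xi_{ij}|\mathcal F)$ for $j\le J$. Define $\bar\xi_{i,J+1}=W_t-\sum_{j\le J}\bar\xi_{ij}$. Lemma 1 and Lemma 2(a) give
$$|\bar\xi_{i0}-W_t|\le\frac C\kappa,\qquad|\bar\xi_{ij}|\le\frac C\kappa2^{-j\beta}\ \ (1\le j\le J+1),\qquad V(\xi_{ij}|\mathcal F)\le\frac C{\kappa^2}2^{jD}\ \ (0\le j\le J).$$
Since $|W_t|\le5/8$, for large $\kappa_0$ we obtain

$$|\bar\xi_{ij}|\le2^{-j\beta}\ \ (0\le j\le J+1),\qquad E(\xi_{ij}^2|\mathcal F)\le2^{jD+1}\ \ (0\le j\le J).\tag{9}$$

*Bias.* We have $W_t^d=\prod_{i\le d}\sum_{j\le J+1}\bar\xi_{ij}$. The blocks are independent given $\mathcal F$. Hence $E(H_d|\mathcal F)$ consists of the terms of this product with $|\mathbf j|=j_1+\dots+j_d\le J$. By (9) and the choice of $A$,
$$|E(H_d|\mathcal F)-W_t^d|\le\sum_{|\mathbf j|>J}2^{-\beta|\mathbf j|}\le2^{-\beta J/2}(1-2^{-\beta/2})^{-d}\le16^{-k}.$$

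*Variance.* The sum $H_d$ has $\binom{J+d}d\le2^{J+k}$ terms. By (9), each has conditional second moment at most $2^{k+JD}$. Therefore $E(H_d^2|\mathcal F)\le A_1^k$, where $A_1=2^{3+A(D+2)}$.

The partitions are nested. So, given $\mathcal F$, the sum $\sum_{t\in S_Q}H_d(t)$ depends only on responses whose inputs lie in $Q$. These sums are conditionally independent across cells, and Lemma 2(c) gives
$$V(\hat M_d|\mathcal F)\le A_1^k\,|S|^{-2}\sum_Q|S_Q|^2\le A_1^kn^{-\gamma_0/2}.$$
Since $16^{-k}\le8^{-k}/2$, Chebyshev's inequality yields
$$P\Big(\max_{d\le k}|\hat M_d-M_d|>8^{-k}\,\Big|\,\mathcal F\Big)\le4k(64A_1)^kn^{-\gamma_0/2}.$$
This tends to zero if $c_0\ln(64A_1)<\gamma_0/2$. □

**Proof of Theorem 1.** (a) We follow the argument of MY, Theorem 2(a). By Lemma 1, $\tilde\mu=(\mu/\max_{t\in I_0}R_t)(1+O_p(r_n))$, uniformly under A1 and A2. Moreover,
$$P\Big(1-\max_{t\in I_0}R_t>u\Big)=(1-\bar F(u))^{n_0}=P\Big(1-\max_{t\le n}R_t>u\Big)^{n_0/n}.$$
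So $1-\max_{t\in I_0}R_t=O_p(L_n)$. Under A3, the probability above is at most $\exp(-n_0u^a/B)$, which gives the uniform statement. Finally, $|\hat\mu-\tilde\mu|\le\kappa r_n$ by construction.

(b) On the events of Lemmas 2 and 3, $\Lambda$ is admissible in the definition of $\hat w$ with $w=w_0$. Hence $\hat w\ge w_0$. The measure that attains $\hat w$ has moments within $2\cdot8^{-k}$ of those of $\Lambda$. Lemma 2(b) and Lemma 4 give $\hat w\le w_0+Ck^{-2}$. Now use $\hat\mu-\mu=\lambda(\hat w-w_0)$. □

**Proof of Theorem 2.** Write $h=h_n$ and $u_t=(X_t-x)/h$. The bandwidth conditions imply $h\to0$ and $\sqrt{nh^D}=O(n^s)$.

*Step 1: the weights.* If $f$ is bounded and has bounded support, a mean and variance calculation gives $(nh^D)^{-1}\sum_tf(u_t)\to_pg_X(x)\int f$. We have
$$\omega_t=e_1'\Big(\sum_i\psi(u_i)\psi(u_i)'K_i\Big)^{-1}\psi(u_t)K_t.$$
Therefore

$$\max_t|\omega_t|=O_p\Big(\frac1{nh^D}\Big),\qquad\sum_t|\omega_t|=O_p(1),\qquad nh^D\sum_t\omega_t^2\to_p\frac{\int(K^*)^2}{g_X(x)},\tag{10}$$

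and $\sum_t\omega_tu_tu_t'\to_p\int uu'K^*(u)\,du$. The weights reproduce polynomials of degree $p'$ and vanish unless $X_t-x=O(h)$. Taylor's theorem now gives the claims about $\Delta_n(x)$ in part (c).

*Step 2: estimation of $\tau$.* Let $\bar m^\dagger=E(m^\dagger|\mathbf X)$, and work on the design events of Lemma 1 for both halves of the sample with side $\delta'$. Then $\sup_G|\bar m^\dagger-m|\le C\delta'^\beta$. Given $\mathcal F$, the average
$$n_0^{-1}\sum_{t\in I_0}Y_t(m^\dagger-\bar m^\dagger)(X_t)$$
is a sum of $\delta'^{-D}$ independent centered contributions, one from each cell. Each has variance at most $C\delta'^{2D}/(n\delta'^D)$, so the average is $O_p(n^{-1/2})$.

Also, $n_0^{-1}\sum_{I_0}Y_tm(X_t)$ and $n_0^{-1}\sum_{I_0}Y_t^2$ estimate $Em^2(X_t)$ and $\tau Em^2(X_t)$ with errors $O_p(n^{-1/2})$. Thus
$$\hat\tau-\tau=O_p(n^{-1/2}+n^{-\beta/(\beta+D)})=o_p(n^{-s}).$$

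*Step 3: the control variate.* Let $U_t=Y_t/m(X_t)=1+\varepsilon_t/b$ and
$$Z_t=m(X_t)\Big(U_t-\frac{U_t^2}{2\tau}-\frac12\Big)=\frac{m(X_t)}{1+b^2}\Big(\frac{\varepsilon_t}b-\frac{\varepsilon_t^2-1}2\Big).$$
By Lemma 1, $\max_t|\check m_t-m(X_t)|=O_p(r_n)$. A Taylor expansion gives, uniformly in $t$,
$$\hat Z_t-Z_t=\tfrac12(U_t^2/\tau-1)(\check m_t-m(X_t))+O_p(r_n^2+|\hat\tau-\tau|).$$
Multiply the first term by $\omega_t$ and sum over one half of the sample. Given $\mathbf X$ and the responses of the other half, the summands are independent and centered. By (10), their total variance is $O_p(r_n^2/(nh^D))$. Doing this for both halves and using Step 2, we get
$$\sum_t\omega_t(\hat Z_t-Z_t)=o_p((nh^D)^{-1/2}).$$

In $\hat c$, replacing $\check m_t$ by $m(X_t)$ and $\hat Z_t$ by $Z_t$ changes each factor by a uniform $o_p(1)$. A5 and a mean and variance calculation then give
$$\hat c\to_pc^*=\frac{E((Y_t-m(X_t))Z_t|X_t=x)}{E(Z_t^2|X_t=x)}.$$
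The denominator is positive, because A5 makes the covariance matrix of $(\varepsilon_t,\varepsilon_t^2)$ at $x$ nonsingular. Since $\sum_t\omega_tZ_t=O_p((nh^D)^{-1/2})$,

$$\frac{\hat\mu}\mu\hat\rho(x)-\rho(x)-\Delta_n(x)=\sum_t\omega_t\rho(X_t)\Big((1-v)\frac{\varepsilon_t}b+v\frac{\varepsilon_t^2-1}2\Big)+o_p((nh^D)^{-1/2}),\tag{11}$$

where $v=c^*/(1+b^2)$.

*Step 4: the limit.* Given $X_t=x$, the variables $\varepsilon_t/b$ and $(\varepsilon_t^2-1)/2$ have variances $s_{11}=b^{-2}$ and $s_{22}=(\mu_4(x)-1)/4$, and covariance $s_{12}=\mu_3(x)/(2b)$. By the definition of $c^*$, the weight $v$ minimizes the variance of their combination in (11). The minimum is
$$\frac{s_{11}s_{22}-s_{12}^2}{s_{11}+s_{22}-2s_{12}}=s_{22}-\frac{(s_{22}-s_{12})^2}{s_{11}+s_{22}-2s_{12}}=\Omega(x).$$
This completes part (c).

Given $\mathbf X$, the summands in (11) are independent, centered and bounded by a constant times $|\omega_t|$. By (10), A5 and Lindeberg's theorem, (11) multiplied by $\sqrt{nh^D}$ has the limit in (6). So (6) holds with $\Delta_n'=(1-\hat\mu/\mu)\hat\rho(x)$, and Theorem 1(a) gives part (a). Under the conditions of part (b), Theorem 1(b) gives $\sqrt{nh^D}\Delta_n'=O_p(\kappa(\ln n)^s/k^2)=o_p(1)$. □

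The remaining proofs use Bernstein's growth inequality (DeVore and Lorentz, 1993, Chapter 4). It states that a polynomial $\Pi$ of degree at most $k$ satisfies, for every complex $\zeta$,

$$|\Pi(\zeta)|\le(|\zeta|+|\zeta^2-1|^{1/2})^k\sup_{[-1,1]}|\Pi|.\tag{12}$$

**Proof of Theorem 3.** The upper bounds for $\mu$ are in Theorem 1. For $\rho(x)$, divide by $\hat\mu$ the cellwise fit from the whole sample with side $\delta\asymp n^{-1/(2\beta+D)}$. By Lemma 1, that fit has error $O_p(n^{-s})$ at $x$, uniformly.

For the lower bounds we use the standard reduction to testing. Take two priors. Suppose that under prior $i$, with probability tending to one, the distribution is in the class and its parameter equals $T_i$. Suppose also that the two resulting laws of the sample are within $1/2$ in total variation. Choosing the $T_i$ nearer to $\hat T$ is a test, so
$$\sup P(|\hat T-T|\ge|T_0-T_1|/2)\ge1/4-o(1).$$
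In the rest of this proof, constants do not depend on $B$.

*Step 1: a family of distributions.* For $a_0>0$, let $q(y)=a_0(1-y)^{a_0-1}$ on $(0,1)$, with first two moments $m_1,m_2$. The Gram matrix of $1,y,y^2$ under $q$ is nonsingular. So there are quadratic polynomials $\phi_1,\phi_2$ with $\int\phi_iq=0$ and $\int y^j\phi_iq=m_j1\{i=j\}$ for $i,j\in\{1,2\}$. Put
$$q_v=q\cdot\big(1+(v-1)\phi_1+(v^2-1)\phi_2\big).$$
For a small constant $\epsilon_0\le1/4$ and $|v-1|\le\epsilon_0$, this is a density between $q/2$ and $2q$. Its first two moments are $m_1v$ and $m_2v^2$.

Now let $v:G\to[1-\epsilon_0,1+\epsilon_0]$ be continuous, with minimum $v_*$. Let $X$ be uniform, and let $Y$ have conditional density $q_{v(X)}$. Then (2) holds with
$$\rho=v/v_*,\qquad R=Yv_*/v(X),\qquad\mu=m_1v_*,\qquad E(R^2|X)=m_2v_*^2.$$
Let $\Upsilon(u)$ be the volume of $\{v\le(1+u)v_*\}$. The event $R\ge1-u$ is the event $1-Y\le u-(1-u)(v(X)/v_*-1)$. Hence

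$$cu^{a_0}\Upsilon(u/2)\le\bar F(u)\le2u^{a_0}\Upsilon(2u),\qquad P(X\in Q,R\ge1-u)\le2u^{a_0}\mathrm{vol}(Q)\tag{13}$$

for $u\le1/2$. Once $\bar F(1/2)\ge c$, larger values of $u$ only affect the constant $B$.

Unless stated otherwise, take $a_0=a/2$. Put $\theta=\min(a/2,D/\beta-\gamma)$. By (13), A3 and A4(2) hold whenever $\Upsilon(u)\ge cu^\theta$ on $(0,1]$.

*Step 2: priors with equal moments.* In Steps 2–4, set $k=\lceil(s\theta/2)\ln n\rceil$ and $e_n=c_1r_n$, with $c_1$ small. Let $\varphi$ be infinitely differentiable with values in $[0,1]$, supported in the open unit cube, and equal to one on a set of volume at least $1/2$. Let $\varphi_Q$ be its rescaling to a cell $Q$ of side $\delta_n$. Consider
$$v=1+e_n\sum_Q\zeta_Q\varphi_Q.$$
Set $\zeta_Q=0$ in the cell containing $x$. Under prior $i$, draw the other $\zeta_Q$ independently from a law $\nu_i$ on $[-1,1]$.

Since $e_n\le C\delta_n^\beta$, A2 holds. Also $\rho(x)=1/v_*$, and $\Upsilon(u)=1$ for $u\ge3e_n$. Thus A3 and A4(2) hold as soon as

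$$\Upsilon(0)\ge e_n^\theta.\tag{14}$$

Suppose $\nu_0$ and $\nu_1$ have equal moments of all orders below $k$. We show that the total variation distance between the two laws of the sample tends to zero. Condition on $\mathbf X$, whose law is the same under both priors. With probability tending to one, every cell contains $n_Q\le2n\delta_n^D$ inputs, and then $n_Qe_n^2\le Cc_1^2k$.

Given $\zeta_Q=\zeta$, the responses in $Q$ have density $\prod_t(1+f_t(\zeta,Y_t))$ with respect to the product of copies of $q$. Each $f_t$ is a polynomial of degree at most two in $\zeta$, is bounded by $Ce_n$, and has mean zero under $q$. The difference of the two mixture densities is $\sum_TD_T$, where $T$ ranges over subsets of the observations in $Q$ and
$$D_T=\int\prod_{t\in T}f_t\,d(\nu_0-\nu_1).$$
The $D_T$ are orthogonal under the product measure. They satisfy $|D_T|\le2(Ce_n)^{|T|}$ and vanish if $2|T|<k$. Using $\binom{n_Q}j\le(3n_Q/j)^j$, the squared $L_1$ distance in the cell is at most
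$$4\sum_{j\ge k/2}\binom{n_Q}j(Ce_n)^{2j}\le4\sum_{j\ge k/2}(C'c_1^2)^j\le8n^{-4}$$
for small $c_1$. The cells are conditionally independent and there are at most $n$ of them. Summing their $L_1$ distances proves the claim.

*Step 3: the lower bound $r_n$.* By (12), $|\Pi(-1)|\le4^k\sup_{[-1/2,1/2]}|\Pi|$ for polynomials of degree at most $k$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi=\chi^+-\chi^-$ on $[-1/2,1/2]$, of total variation at most $4^k$, with $\int\Pi\,d\chi=\Pi(-1)$ for all such $\Pi$.

So $\chi^+$ has the same moments of orders $0,\dots,k$ as $\chi^-$ plus a unit mass at $-1$. Normalize these two measures, and average each with the unit mass at $-1/2$. The resulting laws $\nu_0,\nu_1$ have left endpoints $-1/2$ and $-1$. Each gives mass at least $4^{-k}/2$ to its own left endpoint.

The choice of $k$ gives $4^{-k}\ge8e_n^\theta$. Also $\delta_n^{-D}e_n^\theta\to\infty$, because $\theta<D/\beta$. By Chebyshev's inequality, with prior probability tending to one, a share at least $4^{-k}/4$ of the cells has $\zeta_Q$ at the left endpoint. Then (14) holds, and $v_*$ equals $1-e_n/2$ or $1-e_n$ respectively. Both $\mu$ and $\rho(x)$ differ by at least $cr_n$ between the priors. Hence $r_n$ is a lower bound for both under A1–A3 and A4(2).

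*Step 4: the lower bound $r_n/(\ln n)^2$.* For $i=0,1$, let $\nu_i$ be the law of $-\cos\Theta_i$, where $\Theta_i$ is uniform on $\{(2j+i)\pi/k:0\le j<k\}$. Since $E\cos(d\Theta_i)=0$ for $1\le d<k$, the moments of orders below $k$ agree.

The left endpoints $\zeta_*$ are $-1$ and $-\cos(\pi/k)$, which differ by at least $2/k^2$. Each atom has mass $1/k$ or $2/k$. The $j$th atom after the left endpoint is at distance of order $j^2/k^2$ from it. Hence
$$\nu_i[\zeta_*,\zeta_*+z]\asymp\min(1,k^{-1}+\sqrt z).$$
With prior probability tending to one, the share of cells at each atom is within a factor two of its mass. In that case $v_*=1+e_n\zeta_*$.

On that event, $\Upsilon(u)$ is at least half the share of cells with $\zeta_Q\le\zeta_*+u/(2e_n)$. Conversely, let $u<e_n/2$. At any point with $v\le(1+u)v_*$ we have $\zeta_Q\varphi_Q\le\zeta_*+u/e_n<0$, and therefore $\zeta_Q\le\zeta_*+u/e_n$. It follows that
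$$\Upsilon(u)\asymp\min\big(1,\ k^{-1}+\sqrt{u/e_n}\big).$$
This gives (14), and by (13) it also gives A4(1). So the distributions are in $\mathcal P_2$, and their values of $\mu$ differ by at least $ce_n/k^2\asymp r_n/(\ln n)^2$.

*Step 5: three pairs of distributions.* Put $h=n^{-1/(2\beta+D)}$, so that $h^\beta=n^{-s}$. Let $\varphi^*$ be infinitely differentiable with values in $[0,1]$, equal to one on $[-1,1]^D$, and zero outside $[-2,2]^D$.

The chi-square divergence between $q_v$ and $q_{v'}$ is at most $C(v-v')^2$. Suppose two functions $v_0,v_1$ differ by at most $2c_2h^\beta$, and only on a cube of side $4h$. The divergence per observation is then at most $Cc_2^2/n$. For small $c_2$, the laws of the sample are within $1/3$ in total variation.

(i) Take $v_0=1$ and $v_1=1+c_2h^\beta\varphi^*((\cdot-x)/h)$. Both have $v_*=1$ and $\Upsilon\ge1/2$, so both distributions are in $\mathcal P_2$ by (13). Their values of $\rho(x)$ differ by $c_2n^{-s}$. With Step 4, this proves part (b).

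(ii) Let $a\ge2+D/\beta$, $a_0=a$ and $\epsilon=(3n)^{-1/a}$. Take $Y$ independent of the uniform $X$. Under the first distribution, $Y$ has density $q$ and $\rho=1$. Under the second, this law is conditioned on $Y\le1-\epsilon$, and $\rho=1-\epsilon$. The laws of the sample are within $n\epsilon^a=1/3$.

The two tails are $u^a$ and
$$\frac{(\epsilon+(1-\epsilon)u)^a-\epsilon^a}{1-\epsilon^a}=\frac a{1-\epsilon^a}\int_0^{(1-\epsilon)u}(\epsilon+y)^{a-1}dy.$$
Both are at least $(u/2)^a$ and satisfy A4(1) with constant $2^a$. A4(2) holds by independence. The means of $Y$ differ by at most $\epsilon^a=o(\epsilon)$, so both $\mu$ and $\rho(x)$ differ by at least $c\epsilon$. Hence $n^{-1/a}\ge n^{-s}$ is a lower bound for both on $\mathcal P_2$. This proves the first claim of part (c). With Step 3 it proves part (a), since $n^{-1/a}\le r_n$ when $a<2+D/\beta$.

(iii) Let $a>D/\beta$ and $a_0=a-D/\beta$. With $x^*$ the center of $G$, take
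$$v_0=1+\epsilon_0\big(\|\cdot-x^*\|_\infty^\beta-h^\beta\big)_+,\qquad v_1=v_0\cdot\big(1-c_2h^\beta\varphi^*((\cdot-x^*)/h)\big).$$
Under both distributions, replace the output by $Y/v_0(X)$. This leaves $R$ and the total variation distance unchanged. The frontiers become $v_i/(v_{i*}v_0)$, which satisfy A2.

We have $v_0\le v_i/v_{i*}\le(1+2c_2h^\beta)v_0$, and $v_i=v_{i*}$ on a cube of side $2h$. So $\Upsilon(u)\asymp h^D+u^{D/\beta}$ for $u\le1$. By (13), $\bar F(u)\asymp u^{a_0}(h^D+u^{D/\beta})$, which gives A3 and A4(1). The values of $\mu$ differ by $m_1c_2n^{-s}$. This completes part (c). □

**Lemma 4.** *Let $|w_0|\le1$, and let $\Lambda$ be a probability measure on $[w_0,1]$. Suppose that $F(z)=\Lambda[w_0,w_0+z]$ satisfies $F(z')\le C_0(z'/z)^\alpha F(z)$ for $k^{-2}\le z\le z'$. Let $\Lambda'$ be a probability measure on $[w_1,1]$ whose first $k$ moments are within $2\cdot8^{-k}$ of those of $\Lambda$. Then $w_1\le w_0+Ck^{-2}$ for $k\ge k_0$, where $C$ and $k_0$ depend only on $C_0$ and $\alpha$.*

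**Proof.** Use the variable $z=w-w_0$. Put $\nu=\lceil\alpha\rceil+2$ and $l=\lfloor k/\nu\rfloor$. With $T_l$ the Chebyshev polynomial and $z=1-\cos\vartheta$, consider the Fejér polynomial
$$f(z)=\frac{1-T_l(1-z)}{l^2z}=\Big(\frac{\sin(l\vartheta/2)}{l\sin(\vartheta/2)}\Big)^2,$$
which has degree $l-1$. On $[0,2]$ it satisfies $0\le f\le\min(1,2/(l^2z))$. If $z\le l^{-2}$, then $l\vartheta\le\pi$, so $f(z)\ge4/\pi^2>1/3$. Hence $\int f^\nu d\Lambda\ge3^{-\nu}F(l^{-2})$. Splitting at the points $2^il^{-2}$ gives
$$\int zf^\nu d\Lambda\le l^{-2}F(l^{-2})+\sum_{i\ge1}2^il^{-2}\,2^{(2-i)\nu}F(2^il^{-2})\le(1+4^\nu C_0)\,l^{-2}F(l^{-2}).$$
Set $\eta=3^\nu(2+4^\nu C_0)l^{-2}$ and $\Pi=(\eta-z)f^\nu$. This polynomial has degree at most $k$. Since $F(2)=1$,
$$\int\Pi\,d\Lambda\ge l^{-2}F(l^{-2})\ge C_0^{-1}2^{-\alpha}l^{-2-2\alpha}.$$

Suppose $w_1\ge w_0+\eta$. Then $\Pi\le0$ on the support of $\Lambda'$, so $\int\Pi\,d\Lambda'\le0$. For large $k$ we have $\eta\le2$, so $|\Pi|\le2$ for $z\in[0,2]$. If $w$ is complex with $|w|\le1$, then $|1-z|\le3$, and (12) gives $|\Pi|\le2\cdot7^k$. By Cauchy's estimates, each coefficient of $\Pi$ as a polynomial in $w$ has modulus at most $2\cdot7^k$. Therefore
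$$C_0^{-1}2^{-\alpha}l^{-2-2\alpha}\le\int\Pi\,d(\Lambda-\Lambda')\le4k(7/8)^k.$$
This is false for large $k$. Thus $w_1<w_0+\eta\le w_0+Ck^{-2}$. □
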